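# Between Two Ontologies: The Data Complexity of Approximate Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoner that cannot afford exact query answering w.r.t. an ontology U may still be sound for U and complete for a weaker ontology L. We ask for which pairs (L,U) this is possible in polynomial time, in data complexity, for every union of conjunctive queries. For ALCFI we prove a dichotomy when U is arbitrary and L is of depth one or positive. Either every query is handled by a monadic Datalog^≠ program that does not depend on L, or some query is coNP-hard and is handled by no Datalog^≠ program. Lower ontologies of depth two encode all promise constraint satisfaction problems, and so do those of depth one if only conjunctive queries are admitted. For ALCI pairs of depth one, it is undecidable which side of the dichotomy applies. One such pair is tractable although every ALCFI ontology between its two members is coNP-hard.

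## 1 Introduction

Query answering under expressive description logics is coNP-hard in data complexity. Lutz and Wolter [LW17] refined this picture by classifying individual TBoxes, calling a TBox tractable if every query is tractable w.r.t. it. For ALCFI-TBoxes of depth one they proved a dichotomy between monadic Datalog^≠ and coNP-hardness.

Their classification does not say what can still be guaranteed for a hard TBox. A natural guarantee consists of two bounds. The reasoner returns only answers that are certain w.r.t. a TBox U, and it returns all answers that are certain w.r.t. a weaker TBox L. For instance, U may be the actual ontology and L the part for which completeness is promised.

The obvious way to meet this guarantee is to find a tractable TBox between L and U. But an algorithm need not follow any TBox, and it may use the slack differently on each input. This raises the following question.

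> *For which TBoxes with U ⊨ L can every query be answered in polynomial time, soundly for U and completely for L?*

The case L = U is the problem of [LW17]. Our results are listed below. Queries are unions of conjunctive queries (UCQs) unless stated otherwise.

**1.** If an ALCFI pair (L,U) is not *materializable*, then some query is coNP-hard to approximate, and no Datalog^≠ program approximates it.

Materializability means that whenever L entails a disjunction of tree-shaped queries over an ABox, U entails one of the disjuncts. The result holds however much stronger U is than L. The reduction from 2+2-SAT used for single TBoxes does not survive this gap, and we replace it by a combinatorial gap argument.

**2.** If L has depth one or is positive, then every materializable ALCFI pair (L,U) is approximated in monadic Datalog^≠, by programs that depend only on U and the query.

Points 1 and 2 give a dichotomy and an optimal reasoner. Unless PTime = NP, one reasoner for U is complete for every such L for which any sound polynomial time reasoner is. For positive L, the criterion is that U entails one disjunct of each disjunctive inclusion of L. So for positive L, no polynomial time method handles more pairs than choosing disjuncts does.

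**3.** Every promise CSP is equivalent to approximation w.r.t. an ALC pair in which L has depth two. The same holds at depth one if only conjunctive queries (CQs) are admitted.

Extending the dichotomy in either direction would therefore give a dichotomy for all promise CSPs.

**4.** Materializability of ALCI pairs of depth one is undecidable, and so is their tractability unless PTime = NP.

**5.** There is a tractable ALCI pair of depth one such that every ALCFI-TBox between its members is coNP-hard, even if auxiliary symbols are allowed.

### Related Work

The closest work is [LW17] and its extension by Hernich et al. [HLPW17]. The latter proves a Datalog^≠/coNP dichotomy for single ALCHIF-TBoxes of depth two. It also shows that tractability of single ALCHIQ-TBoxes of depth one is decidable in ExpTime. Points 3 and 4 show that pairs behave differently in both respects. From [LW17] we adapt materializability, unraveling tolerance, the uniformization of models, the use of fresh roles in reductions, and the idea of hiding concepts from queries.

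Lower and upper Horn bounds go back to Selman and Kautz [SK96]. The system PAGOdA bounds certain answers from both sides, in part by choosing disjuncts [ZCN+15]. Completeness guarantees for incomplete reasoners are studied in [CMSH12]. Haga et al. study Horn approximations and approximation by unraveling the data [HLMW20, HLSW21], and the algorithm of Section 4 is of the latter kind. These works analyze particular approximations. We are not aware of an earlier classification of pairs of TBoxes against all algorithms.

For promise CSPs see [BG21, BBKO21]. Our gap lemma is modelled on the combinatorial gap theorem of Barto and Kozik [BK22], and we prove it directly. Point 5 is reminiscent of the fact that 1-in-3 versus not-all-equal satisfiability has no tractable finite sandwich [BBKO21]. Section 7 uses two known devices: matching one query in several models, as in [BLR+19], and walking along a role and its inverse, as in [Lut08].

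## 2 Preliminaries

We use the notation of [LW17]. A *role* is a role name or its inverse. An ALCFI-TBox is a finite set of inclusions between ALCI-concepts and of assertions func(r). Its *depth* is the maximal nesting of ∃ and ∀.

ELI-concepts are built from ⊤ and concept names using ⊓ and ∃r. A TBox is *positive* if all its inclusions have the form C ⊑ D₁ ⊔ … ⊔ Dₙ, with n ≥ 0 and ELI-concepts C, Dᵢ of any depth. Functionality assertions are allowed in positive TBoxes. For an ELI-concept C, we call C(x) an *ELIQ* and ∃x C(x) a *Boolean ELIQ*. These are the tree-shaped CQs with one and with no answer variable.

ABoxes are non-empty, may use any symbols, and are finite unless stated otherwise. Individual names are interpreted as themselves, and we also view ABoxes as interpretations. We write T,𝒜 ⊨ q(ā) if q(ā) holds in all models of T and 𝒜. Datalog^≠ rules may use inequalities and a predicate that holds for all individuals.

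**Definition 2.1.** A *pair* (L,U) consists of ALCFI-TBoxes such that every model of U is a model of L. For a query q, the *approximation problem* for (L,U,q) has as input an ABox 𝒜 and a tuple ā. An algorithm solves it if it

- accepts whenever L,𝒜 ⊨ q(ā), and
- rejects whenever U,𝒜 ⊭ q(ā).

The pair is *tractable* if for each UCQ this problem is solvable in polynomial time. It is *coNP-hard* if for some UCQ there is a polynomial time reduction that sends unsatisfiable 3CNFs to inputs of the first kind and satisfiable ones to inputs of the second kind.

**Example 2.2.**

(1) Let L = {A ⊑ B₃ ⊔ B₄} and U = {A ⊑ B₁ ⊔ B₂, B₁ ⊑ B₃, B₂ ⊑ B₃}. Both TBoxes are coNP-hard. The pair is tractable, since {A ⊑ B₃} lies between them.

(2) Let L = {A ⊑ B₁ ⊔ … ⊔ B_k} and U = {A ⊑ Bᵢ ⊔ Bⱼ | i < j}, with k ≥ 2. Thus L demands one of the Bᵢ, and U demands all but one. By Theorem 3.4, the pair is coNP-hard for every k.

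(3) Let L = {A ⊑ B₁ ⊔ B₂ ⊔ B₃} and U = L ∪ {B₃ ⊑ ⊥}. This pair is coNP-hard by Theorem 3.4. Yet each CQ q is easy: accept iff 𝒜 mentions B₃ or itself satisfies q(ā). In the remaining case we get a countermodel for L by extending B₁ if q mentions B₃, and by extending B₃ otherwise.

We call e an *r-neighbour* of d if (d,e) ∈ r^ℐ. An interpretation is a *tree* if its role edges form an undirected tree, without loops or multiple edges. A *forest extension* of 𝒜 arises by attaching a tree to each individual, possibly adding concept names to the individual. A *forest model* is a forest extension that is a model.

A *covering* f: 𝒥 → ℐ preserves and reflects concept names, and for every role r it maps the r-neighbours of each d bijectively to those of f(d). Then d and f(d) satisfy the same ALCI-concepts, and 𝒥 satisfies every ALCFI-TBox that ℐ satisfies.

Every model ℐ of 𝒜 is covered by a forest extension of 𝒜, with individuals fixed. To obtain it, attach to each a the non-backtracking walks from a in ℐ whose first step is not an assertion of 𝒜. Likewise, each element of ℐ is the image of the root of a tree under a covering.

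The *unraveling* 𝒜ᵘ is the possibly infinite ABox of all non-backtracking walks in 𝒜. We identify an individual a with the empty walk at a. The map tail, which returns the end of a walk, is a covering 𝒜ᵘ → 𝒜. All components of 𝒜ᵘ are trees, so any two walks with the same tail are related by an automorphism of 𝒜ᵘ.

## 3 Materializability

We first extend materializability to pairs. We then show that its failure makes approximation hard.

### 3.1 Materializations and Disjunctions

**Definition 3.1.** A *materialization* of 𝒜 for (L,U) is a model ℐ of L and 𝒜 such that ℐ ⊨ C(a) implies U,𝒜 ⊨ C(a), for all ELIQs C and individuals a of 𝒜. The pair is *materializable* if every ABox consistent w.r.t. U has a materialization.

A TBox T is materializable in the sense of [LW17] iff the pair (T,T) is. We use two results from that paper.

- **(LW1)** Every non-materializable ALCFI-TBox has a coNP-hard ELIQ.
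- **(LW2)** Every Horn-ALCFI-TBox H is materializable and has UCQ evaluation in PTime. Moreover, H,𝒜 ⊨ C(a) implies H,𝒜ᵘ ⊨ C(a) for all ELIQs C. Positive TBoxes with n ≤ 1 in each inclusion are Horn.

**Lemma 3.2.** The following are equivalent for a pair (L,U).

1. It is materializable.
2. It has the *disjunction property*: for all ABoxes 𝒜, ELIQs Cᵢ and k ≥ 1, if L,𝒜 ⊨ C₁(a₁) ∨ … ∨ C_k(a_k), then U,𝒜 ⊨ Cᵢ(aᵢ) for some i.
3. Every possibly infinite ABox consistent w.r.t. U has a materialization that is a forest model.

*Proof.* The implications 3 ⇒ 1 ⇒ 2 are immediate.

For 2 ⇒ 3, let ℬ be consistent w.r.t. U, and hence w.r.t. L. Let Γ contain ¬C(a) whenever C is an ELIQ with U,ℬ ⊭ C(a). If L ∪ ℬ ∪ Γ were unsatisfiable, compactness would give a finite part of ℬ that violates Point 2. So it has a model, and a forest extension covering this model is as required. ∎

### 3.2 A Gap Lemma

Fix k ≥ 2 and put m = k·8^(k−1). Let φ be a 3CNF with non-empty clauses over a set Var of variables. For x̄ = (x₁,…,x_{k−1}) ∈ Var^(k−1) and an assignment α defined on these variables, let first(α,x̄) be the least i with α(xᵢ) = 1. If there is no such i, let it be k.

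Given g: Var^(k−1) → {1,…,k}, call an assignment α: X → {0,1} with X ⊆ Var *good* if

- α satisfies every clause whose variables all lie in X, and
- first(α,x̄) ≠ g(x̄) for all x̄ ∈ X^(k−1).

**Lemma 3.3.** If φ is unsatisfiable, then for every g there is a set of at most m variables on which no assignment is good.

*Proof.* Suppose that every set of at most m variables has a good assignment. Call α *ℓ-extendable* if, for every set Y of at most ℓ variables, α has a good extension with domain dom(α) ∪ Y. The empty assignment is m-extendable. Goodness and ℓ-extendability are both inherited by restrictions.

**Claim 1.** If α is (2ℓ+1)-extendable and x ∉ dom(α), then α[x↦0] or α[x↦1] is ℓ-extendable.

Otherwise take sets Y₀ and Y₁ witnessing the two failures. A good extension of α to {x} ∪ Y₀ ∪ Y₁ contradicts one of them.

**Claim 2.** If α is (8ℓ+7)-extendable, then for some x ∉ dom(α), both α[x↦0] and α[x↦1] are ℓ-extendable.

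Otherwise, by Claim 1, each x ∉ dom(α) has a unique value σ(x) such that α[x↦σ(x)] is ℓ-extendable. Let σ agree with α on dom(α), and take any clause. At most three applications of Claim 1 give an ℓ-extendable β ⊇ α that is defined on the variables of the clause. Restrictions of β are ℓ-extendable, so β agrees with σ. Since β is good, σ satisfies the clause. Thus σ satisfies φ, a contradiction.

Put ℓᵢ = k·8^(k−1−i) − 1. Then ℓ₀ ≤ m, ℓ_{i−1} = 8ℓᵢ + 7 and ℓ_{k−1} = k−1. Applying Claim 2 repeatedly, we find distinct variables x₁,…,x_{k−1} such that for each i, both assignments

x₁,…,x_{i−1} ↦ 0, xᵢ ↦ b  (b = 0, 1)

are ℓᵢ-extendable. The one with b = 1 has a good extension β to x̄ = (x₁,…,x_{k−1}), and first(β,x̄) = i. The all-zero assignment on x̄ is good and has value k. So g(x̄) differs from each of 1,…,k, which is impossible. ∎

### 3.3 Materializability and coNP-hardness

**Theorem 3.4.** Let (L,U) be a pair that is not materializable. Then there is a union of ELIQs whose approximation problem is coNP-hard and is not solved by any Datalog^≠ program. A single ELIQ suffices if every ELI-concept satisfiable w.r.t. L is satisfiable w.r.t. U.

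*Proof.* By Lemma 3.2, there is an ABox 𝒜_∨ with L,𝒜_∨ ⊨ C₁(a₁) ∨ … ∨ C_k(a_k), and for each i there is a model ℐᵢ of U and 𝒜_∨ that refutes Cᵢ(aᵢ). Since U ⊨ L, we have k ≥ 2. Take m as above.

Take a fresh concept name F and fresh role names s, r₁,…,r_k and s_w for w ∈ {0,1}^m. Put

D = F ⊔ ∃r₁.C₁ ⊔ … ⊔ ∃r_k.C_k,  q(x) = (∃s. ⊓_w ∃s_w.D)(x).

This query is equivalent to a union of ELIQs.

Given a 3CNF φ, the ABox 𝒜_φ contains a disjoint copy of 𝒜_∨ for each x̄ ∈ Var^(k−1). We write aᵢ[x̄] for the copy of aᵢ. For all ȳ ∈ Var^m and w ∈ {0,1}^m, it also contains the following assertions about new individuals e, e[ȳ] and e[ȳ,w]:

- s(e, e[ȳ]) and s_w(e[ȳ], e[ȳ,w]);
- F(e[ȳ,w]), if ȳ ↦ w is not a function or falsifies a clause whose variables all occur in ȳ;
- rᵢ(e[ȳ,w], aᵢ[x̄]), if ȳ ↦ w is a function α, the variables of x̄ occur in ȳ, and i = first(α,x̄).

Since k and m are fixed, 𝒜_φ can be built in polynomial time.

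*Let φ be unsatisfiable*, and let ℐ be a model of L and 𝒜_φ. For each x̄, choose g(x̄) to be some i with ℐ ⊨ Cᵢ(aᵢ[x̄]). Lemma 3.3 gives a set of at most m variables without a good assignment. It is non-empty, so we can list it, with repetitions, as ȳ ∈ Var^m.

For every w, either F(e[ȳ,w]) is asserted, or ȳ ↦ w is an assignment α with first(α,x̄) = g(x̄) for some x̄ over ȳ. In both cases e[ȳ,w] satisfies D. Hence ℐ ⊨ q(e).

*Let σ satisfy φ.* Form the disjoint union of a copy of ℐ_{first(σ,x̄)} for each copy x̄ of 𝒜_∨, and of a copy of ℐ₁ for each new individual. Identify each new individual with some element of its copy, and interpret the fresh symbols exactly as in 𝒜_φ. The result is a model of U and 𝒜_φ.

For any ȳ, take w = σ(ȳ). Then e[ȳ,w] is not in F. Each of its rᵢ-successors is some aᵢ[x̄] with i = first(σ,x̄), and thus refutes Cᵢ. So q(e) is false. This proves coNP-hardness.

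*Datalog^≠.* For fixed Var, only the F-assertions depend on φ. Each is either always present, or present iff φ contains a clause from a fixed set. On a fixed set of individuals, a Datalog^≠ program unfolds into a monotone circuit of polynomial size [ACY95]. A program solving our problem would thus give such circuits for 3CNF unsatisfiability, viewed as a function of the set of clauses. But even unsatisfiability of systems of three-variable equations modulo 2 requires monotone circuits of superpolynomial size [GKRS19].

*A single ELIQ.* Delete the disjuncts Cᵢ that are unsatisfiable w.r.t. L. Under the additional hypothesis, each remaining Cⱼ has a match in a model of U. Its image is an ABox that is consistent w.r.t. U and satisfies Cⱼ at some individual cⱼ.

Add disjoint copies of these ABoxes to 𝒜_φ. Add an individual b with rⱼ(b,cⱼ) for all j. For all x̄ and i, add an individual b[x̄,i] with rᵢ(b[x̄,i], aᵢ[x̄]) and with rⱼ(b[x̄,i], cⱼ) for j ≠ i. Using a fresh role h, replace

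- each F(e[ȳ,w]) by h(e[ȳ,w], b),
- each rᵢ(e[ȳ,w], aᵢ[x̄]) by h(e[ȳ,w], b[x̄,i]), and
- D by ∃h.(∃r₁.C₁ ⊓ … ⊓ ∃r_k.C_k).

The preceding arguments go through, with models of the added ABoxes included in the disjoint union. ∎

## 4 Unraveling Tolerance

We construct a monadic Datalog^≠ program Π_{U,q} that is sound for U, and we identify when it is complete for L. The ingredients are standard (compare [LW17, Sections 3.3 and 4]). We include proofs because the two TBoxes have to be kept apart.

Fix a TBox T and a finite set cl of concepts that contains those of T and is closed under subconcepts. Symbols outside T and cl play no part and are ignored. A *type* is the set of concepts from cl that hold at some element of a model of T. Write t ⇝_r t′ if some model of T has an r-edge from an element of type t to one of type t′.

A *typing* of an ABox ℬ assigns types θ(a) to its individuals so that A(a) ∈ ℬ implies A ∈ θ(a), and r(a,b) ∈ ℬ implies θ(a) ⇝_r θ(b). Every model of T and ℬ induces a typing.

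**Lemma 4.1.** Let ℬ be a possibly infinite ABox that satisfies the functionality assertions of T. Then every typing of ℬ is induced by a model of T and ℬ.

*Proof.* Attach to each a a tree model of T whose root has type θ(a). If func(r) ∈ T and a has an r-neighbour b in ℬ, delete the r-neighbour of the root together with its subtree, if there is one.

Functionality then holds, and induction on concepts shows that all elements keep their types. The only point to check is a deleted witness for ∃r.C ∈ θ(a). Here θ(a) ⇝_r θ(b) and functionality of r give C ∈ θ(b). ∎

**Lemma 4.2.** Let C be an ELI-concept. Each of the following properties of (𝒜,a) is definable in monadic Datalog^≠, and each implies the same property with 𝒜 in place of 𝒜ᵘ:

1. 𝒜ᵘ is inconsistent w.r.t. T;
2. T,𝒜ᵘ ⊨ C(a);
3. T,𝒜ᵘ ⊨ ∃x C(x).

*Proof.* Include C in cl. For each type t use a predicate N_t, with the rules

- N_t(x) ← A(x), for concept names A ∈ cl∖t;
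- N_t(x) ← r(x,y) ∧ ⋀{N_{t′}(y) | t ⇝_r t′}, for roles r.

Let Θ(a) be the set of types t for which N_t(a) is not derived.

By induction on derivations, and because tail is a covering, every typing θ of 𝒜ᵘ satisfies θ(α) ∈ Θ(tail(α)). Conversely, suppose that no Θ(b) is empty. Then any t ∈ Θ(a) extends to a typing of 𝒜ᵘ, by choosing types outwards from the roots of the components.

By Lemma 4.1, Property 1 holds iff 𝒜 violates a functionality assertion or some Θ(b) is empty. Property 2 holds iff Property 1 holds or all types in Θ(a) contain C. Property 3 is Property 1 for T ∪ {C ⊑ ⊥}. All these conditions are expressible in monadic Datalog^≠.

Finally, a typing of 𝒜 composed with tail is a typing of 𝒜ᵘ. With Lemma 4.1, this gives the three implications. ∎

**Lemma 4.3.** For each UCQ q there is a finite set of logically valid rules

q(z̄) ← χ ∧ ψ₁ ∧ … ∧ ψₙ,

where χ is a conjunction of role atoms and each ψᵢ is an ELIQ or a Boolean ELIQ, with the following property. If a forest extension 𝒥 of 𝒜 satisfies q(ā), then the body of some rule holds in 𝒥 under an assignment into Ind(𝒜) that sends z̄ to ā.

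*Proof.* Take a match of a disjunct of q, and identify variables that have the same image. Let χ consist of the role atoms whose variables are both mapped to individuals. The other atoms form trees, each with at most one variable mapped to an individual. These trees are the ψᵢ. Only finitely many rules arise in this way. ∎

The program Π_{U,q} evaluates these rules. It checks χ in 𝒜, and it checks each ψᵢ by the corresponding test of Lemma 4.2 for T = U. In addition, it returns all tuples if 𝒜ᵘ is inconsistent w.r.t. U.

**Definition 4.4.** A pair (L,U) is *unraveling tolerant* if the following holds for each 𝒜 such that 𝒜ᵘ is consistent w.r.t. U. There is a forest model 𝒥 of L and 𝒜 such that 𝒥 ⊨ C(a) implies U,𝒜ᵘ ⊨ C(a), for all ELIQs C and individuals a.

By Lemma 4.2, unraveling tolerant pairs are materializable.

**Theorem 4.5.** If (L,U) is unraveling tolerant, then Π_{U,q} solves the approximation problem for (L,U,q), for every UCQ q.

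*Proof.* If the program returns ā, then U,𝒜 ⊨ q(ā), by Lemma 4.2 and validity of the rules.

Now let L,𝒜 ⊨ q(ā). We may assume that 𝒜ᵘ is consistent w.r.t. U. Take 𝒥 from Definition 4.4, and a rule and an assignment from Lemma 4.3. Then χ holds in 𝒜, and each ELIQ ψᵢ passes its test.

If ψᵢ = ∃x C(x), then 𝒥 satisfies ∃r₁.…∃r_p.C at some individual, for suitable roles, since 𝒥 is a forest extension. This ELIQ is entailed by U and 𝒜ᵘ, so ψᵢ passes its test too. ∎

## 5 Dichotomy for Depth One and for Positive TBoxes

We show that materializability implies unraveling tolerance for two classes of lower TBoxes. In both cases U is an arbitrary ALCFI-TBox.

The first proof follows the uniformization in [LW17, Section 5], with one additional step. A materialization for a pair may treat two copies of an individual differently, even on concept names. We prevent this by first saturating the unraveling w.r.t. U.

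**Theorem 5.1.** Every materializable pair (L,U) with L of depth one is unraveling tolerant.

*Proof.* Let 𝒜ᵘ be consistent w.r.t. U. Write α ⊩ C for U,𝒜ᵘ ⊨ C(α). Because of the automorphisms of 𝒜ᵘ, this depends only on C and tail(α). Put

ℬ = 𝒜ᵘ ∪ {A(α) | A a concept name with α ⊩ A}.

The ABoxes ℬ and 𝒜ᵘ have the same models of U. By Lemma 3.2, ℬ has a materialization ℐ that is a forest model. A concept name A holds at α in ℐ iff α ⊩ A. So walks with the same tail satisfy the same concept names in ℐ.

For a ∈ Ind(𝒜), let ℐ_a be the tree attached in ℐ to the empty walk a. Let 𝒥 be the forest extension of 𝒜 in which ℐ_a is attached to a. Every element of 𝒥 is also an element of ℐ, and it satisfies the same concept names in both.

**Claim 1.** 𝒥 is a model of L.

For each element d of 𝒥 and each role r, there is a bijection between the r-neighbours of d in 𝒥 and in ℐ that preserves and reflects concept names. It is the identity, except that an r-neighbour b of a in 𝒜 corresponds to the one-step walk from a along r to b. Hence d satisfies the same concepts of depth one in 𝒥 and in ℐ, and it has the same number of r-neighbours. The claim follows since ℐ is a model of L.

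**Claim 2.** If 𝒥 ⊨ C(a) for an ELIQ C, then a ⊩ C.

Attach a copy of ℐ_{tail(α)} to each α in 𝒜ᵘ. The result covers 𝒥, so it contains a match of C at a. The image of this match consists of role assertions of 𝒜ᵘ and of finitely many finite trees, each rooted at some α.

Read the tree at α as an ELI-concept C_α. It holds at tail(α) in ℐ, and ℐ is a materialization. So tail(α) ⊩ C_α, and thus α ⊩ C_α. Hence the whole image maps homomorphically into every model of U and 𝒜ᵘ, with individuals fixed. This gives a ⊩ C. ∎

**Theorem 5.2.** For a pair (L,U) with L positive, the following are equivalent.

1. (L,U) is materializable.
2. For each inclusion C ⊑ D₁ ⊔ … ⊔ Dₙ of L with n ≥ 1, there is an i with U ⊨ C ⊑ Dᵢ.
3. (L,U) is unraveling tolerant.

*Proof.* 1 ⇒ 2. View C as a tree-shaped ABox with root a, and add a fresh concept name at a so that it is non-empty. As long as some individual has two r-neighbours with func(r) ∈ U, identify them. The resulting ABox 𝒜 satisfies the functionality assertions of U, and L,𝒜 ⊨ D₁(a) ∨ … ∨ Dₙ(a). By Lemma 3.2, U,𝒜 ⊨ Dᵢ(a) for some i.

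Let d be an instance of C in a model of U. Apart from the fresh name, 𝒜 maps homomorphically into this model with a ↦ d. Pull back the types along this map, with Dᵢ ∈ cl. By Lemma 4.1, some model of U and 𝒜 gives a the type of d. Hence d satisfies Dᵢ.

2 ⇒ 3. Replace each such inclusion of L by the selected inclusion C ⊑ Dᵢ. This yields a Horn TBox H with U ⊨ H and H ⊨ L.

Let 𝒜ᵘ be consistent w.r.t. U. By (LW2), applied to a fresh concept name, 𝒜 is consistent w.r.t. H. Let 𝒥 be a forest materialization of 𝒜 for (H,H). It is a model of L. If 𝒥 ⊨ C(a), then H,𝒜ᵘ ⊨ C(a) by (LW2), and so U,𝒜ᵘ ⊨ C(a).

The implication 3 ⇒ 1 was noted after Definition 4.4. ∎

Point 2 can be decided in ExpTime, since it consists of subsumption tests in ALCFI. Together with Theorems 3.4 and 4.5, the last two theorems give the main result.

**Theorem 5.3 (Dichotomy).** Let (L,U) be a pair of ALCFI-TBoxes, with L of depth one or positive. Exactly one of the following holds.

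- The pair is materializable, and for every UCQ q the monadic Datalog^≠ program Π_{U,q} solves the approximation problem.
- The pair is not materializable, and for some UCQ the approximation problem is coNP-hard and is solved by no Datalog^≠ program.

If L and U have the same satisfiable ELI-concepts, then the query in the second case can be chosen to be an ELIQ.

## 6 Approximation and Promise CSPs

Let 𝐁 and 𝐁′ be finite structures over a signature Σ of concept and role names, with a homomorphism f: 𝐁 → 𝐁′. The problem PCSP(𝐁,𝐁′) is to distinguish the Σ-structures that map to 𝐁 from those that do not map to 𝐁′. Every promise CSP is polynomial time equivalent to one of this form [BG21, Appendix F]. We exclude the trivial case in which all structures map to 𝐁′.

To encode this problem, we hide a colouring by 𝐁′ from the queries. For single TBoxes, the hiding in [LW17] has depth three. Pairs allow a cheaper method, since L can store information in the absence of facts that U entails.

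**Theorem 6.1.** For every such 𝐁 and 𝐁′ there are ALC pairs (L₁,U₁) and (L₂,U₂), with L₁ of depth two and the other three TBoxes of depth one, such that the following polynomial time reductions exist.

1. For i = 1, 2, the complement of PCSP(𝐁,𝐁′) reduces to the approximation problem for (Lᵢ, Uᵢ, ∃x M(x)), where M is a fresh concept name.
2. The approximation problem for (L₁,U₁,q) reduces to the complement of PCSP(𝐁,𝐁′), for every UCQ q. The same holds for (L₂,U₂,q), for every CQ q.

*Proof.* For a Σ-structure 𝐂 and concepts K_d indexed by its elements, let Col(𝐂,K) consist of

- ⊤ ⊑ ⊔_d K_d;
- K_d ⊓ A ⊑ ⊥, for A ∈ Σ with d ∉ A^𝐂;
- K_d ⊓ ∃r.K_e ⊑ ⊥, for r ∈ Σ with (d,e) ∉ r^𝐂.

The Σ-reduct of any model of Col(𝐂,K) maps to 𝐂. Conversely, Col(𝐂,K) holds whenever the K_d are the fibres of a homomorphism from the Σ-reduct to 𝐂.

Take a fresh role name s, fresh concept names A_b for b ∈ 𝐁, and fresh concept names Z_d, P_d, Q_d for d ∈ 𝐁′. Define concepts H_d and a Horn TBox E as follows.

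| | H_d | E |
|---|---|---|
| i = 1 | ∃s.¬Z_d | ⊤ ⊑ ∃s.⊤, and ⊤ ⊑ Z_d for all d |
| i = 2 | P_d ⊔ Q_d | P_d ⊑ ⊥ and Q_d ⊑ ⊥ for all d |

In both cases put

K_d = H_d ⊔ (⊓_e ¬H_e ⊓ ⊔_{f(b)=d} A_b),

Lᵢ = Col(𝐁′,K),  Uᵢ = Col(𝐁,(A_b)_b) ∪ E.

All H_d are empty in models of E. Since f is a homomorphism, it follows that Uᵢ ⊨ Lᵢ.

A Σ-ABox that maps to 𝐁 has a model of Uᵢ in which M is empty. One that does not map to 𝐁′ is inconsistent w.r.t. Lᵢ. This proves Point 1.

For Point 2, first test whether E,𝒜 ⊨ q(ā), which takes polynomial time by (LW2). If so, accepting is correct, and we output a fixed structure that does not map to 𝐁′. Otherwise we output the Σ-reduct of 𝒜.

If Uᵢ,𝒜 ⊭ q(ā), then this reduct maps to 𝐁. It remains to show that if it has a homomorphism g to 𝐁′, then Lᵢ,𝒜 ⊭ q(ā).

*Case i = 1.* Put all individuals into all Z_d. Attach to each individual a an infinite s-path, whose new elements belong to all Z_d except Z_{g(a)}. On a and on its path, K_d holds exactly for d = g(a). So we have a model of L₁. It maps homomorphically into every model of E and 𝒜, with individuals fixed. Hence it refutes q(ā).

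*Case i = 2.* Since E,𝒜 ⊭ q(ā), the ABox mentions no P_d or Q_d and does not itself satisfy q(ā). If the CQ q mentions no P_d, add P_{g(a)}(a) for every a. Otherwise add Q_{g(a)}(a) for every a, which leaves all P_d empty. In either case we obtain a model of L₂ that refutes q(ā). ∎

A PTime/coNP dichotomy for UCQs at depth two, or for CQs at depth one, would thus give a PTime/NP dichotomy for all promise CSPs. Whether the latter holds is Question 1.1 of [BG21].

## 7 Undecidability and Pairs without a Tractable TBox in Between

For positive L, tractability is decidable and is witnessed by a Horn TBox between L and U. We show that both properties fail once L may use negation, even at depth one. The idea is to let L guess a computation, and to let two models of U check one counter each.

Let 𝔐 be a deterministic two-counter machine. Depending on its state and on which counters are zero, it either halts, or it changes state and adds d_j ∈ {−1,0,1} to counter j. It never decrements a zero counter. It is undecidable whether such a machine halts when started with zero counters [Min67]. We write n_t = (n_t¹, n_t²) for the counter values after t steps.

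Put κ(0) = z and κ(n) = n mod 3 for n ≥ 1. We regard z as having residue 0. Define c⁺ by κ(n)⁺ = κ(n+1).

A *sketch* is a triple γ = (p,c₁,c₂), with p a state and c_j ∈ {z,0,1,2}. The sketch of a configuration is obtained by applying κ to its counters, and γ₀ is the initial sketch. Write γ → (p′,c₁′,c₂′) if the instruction for γ leads to the state p′ and the residue of c_j′ is that of c_j plus d_j, modulo 3.

Using concept names N^j_c, put N_γ = N¹_{c₁} ⊓ N²_{c₂}. The TBox L_𝔐 contains the following inclusions, for all sketches γ:

- S ⊑ B₁ ⊔ B₂ ⊔ ∃s.¬X_{γ₀};
- ¬X_γ ⊑ N_γ ⊓ ⊔_{γ→γ′} ∃r.¬Y_{γ′};
- ¬Y_γ ⊑ ∃r⁻.¬X_γ.

The TBox U_𝔐 contains the following inclusions, for all γ, c and j = 1, 2:

- ⊤ ⊑ X_γ ⊓ Y_γ, S ⊑ B₁ ⊔ B₂, and B_j ⊑ ∃s.G^j_z;
- G^j_c ⊑ N^j_c ⊓ ⊓_{c′} N^{3−j}_{c′} ⊓ ∃r.F^j_c;
- F^j_c ⊑ ∃r⁻.G^j_{c⁺}.

Both TBoxes have depth one, and U_𝔐 ⊨ L_𝔐.

Let 𝒜₀ = {S(a)}. For j = 1, 2, we define a model ℐ_j of U_𝔐 and 𝒜₀. Its elements are a and u_n, e_n for n ≥ 0. Its edges are s(a,u₀), r(u_n,e_n) and r(u_{n+1},e_n). The concept names are as follows:

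- a belongs to S and B_j;
- u_n belongs to G^j_{κ(n)}, to N^j_{κ(n)} and to all N^{3−j}_c;
- e_n belongs to F^j_{κ(n)};
- all elements belong to all X_γ and Y_γ.

In every model of U_𝔐, each instance of S is the image of a under a homomorphism from ℐ₁ or from ℐ₂.

For a sequence π = γ₀ → … → γ_t, let

C_π = ∃s.(N_{γ₀} ⊓ ∃r.∃r⁻.(N_{γ₁} ⊓ … ⊓ ∃r.∃r⁻.N_{γ_t})).

**Lemma 7.1.** Fix t ≥ 0.

1. L_𝔐,𝒜₀ ⊨ B₁(a) ∨ B₂(a) ∨ ⋁_π C_π(a), where π ranges over the sequences with t steps.
2. If one of these disjuncts holds in both ℐ₁ and ℐ₂, then 𝔐 runs for at least t steps, and the disjunct is C_π(a) for the sequence π of sketches of these steps.

*Proof.* Point 1 is immediate from L_𝔐.

For Point 2, B_j(a) fails in ℐ_{3−j}. So suppose that C_π has a match in both models. We show by induction on i that γ_i is the sketch of the i-th configuration, and that the match in ℐ_j places N_{γ_i} at u_n for n = n_i^j. This is clear for i = 0.

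If it holds for i, then γ_i → γ_{i+1} uses the instruction that 𝔐 actually executes. A step along r and then r⁻ leads from u_n to u_{n−1}, u_n or u_{n+1}. These indices have distinct residues, so the residue in γ_{i+1} forces the match in ℐ_j to move to u_{n+d_j}. The name N^j_c required there forces c = κ(n+d_j). ∎

**Theorem 7.2.** For ALCI pairs of depth one, it is undecidable whether the pair is materializable, and whether all its approximation problems are solved by Datalog^≠ programs. Unless PTime = NP, tractability and coNP-hardness are undecidable as well.

*Proof.* By Theorem 5.3, it suffices to show that (L_𝔐,U_𝔐) is materializable iff 𝔐 does not halt. If 𝔐 halts, then Lemma 7.1 for a large t refutes the disjunction property.

Suppose that 𝔐 runs forever, with sketches γ₀, γ₁, …, and let 𝒜 be any ABox. To each b with S(b) ∈ 𝒜, attach new elements v₀, w₁, v₁, w₂, … with the edges s(b,v₀), r(v_{t−1},w_t) and r(v_t,w_t). Let v_t satisfy N_{γ_t}. Put every element into all X_γ and Y_γ, except that v_t is not in X_{γ_t} and w_t is not in Y_{γ_t}. The result 𝒥 is a model of L_𝔐 and 𝒜.

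Each attached path maps homomorphically into both ℐ_j. To see this, send v_t to u_n with n = n_t^j, and send w_t to e_n with n = min(n_{t−1}^j, n_t^j). Hence 𝒥 maps into every model of U_𝔐 and 𝒜, with individuals fixed. So it is a materialization. ∎

Now let 𝔐 be the machine that moves the content of the first counter to the second, adds one, moves it back, adds one, and so on. Then n_t¹ + n_t² tends to infinity, and each counter is zero infinitely often. By the last proof, the pair (L_𝔐,U_𝔐) is materializable and hence tractable.

Let Σ be the signature of this pair. We say that a TBox T, over any signature, *lies between* L_𝔐 and U_𝔐 if for all unions q of ELIQs over Σ,

L_𝔐,𝒜₀ ⊨ q(a) implies T,𝒜₀ ⊨ q(a), and T,𝒜₀ ⊨ q(a) implies U_𝔐,𝒜₀ ⊨ q(a).

This includes every T with U_𝔐 ⊨ T and T ⊨ L_𝔐.

**Theorem 7.3.** No ALCFI-TBox that lies between L_𝔐 and U_𝔐 is materializable. By (LW1), every such TBox is therefore coNP-hard.

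*Proof.* Suppose that T is materializable and lies between them. Since T,𝒜₀ ⊭ B₁(a), the ABox 𝒜₀ is consistent w.r.t. T. So it has a materialization 𝒱 for (T,T) that is a tree with root a. Every ELIQ over Σ that holds at a in 𝒱 also holds at a in ℐ₁ and in ℐ₂.

Let γ₀, γ₁, … be the sketches of the run, and let C_t be the concept C_π for its first t steps. By Lemma 7.1, 𝒱 ⊨ C_t(a). Thus T,𝒜₀ ⊨ C_t(a) for all t. We construct a model of T that refutes some C_t(a).

*Positions.* Let W be the Σ-reduct of the part of 𝒱 that is connected to a by r-edges and s-edges. Every finite subtree of W containing a maps to ℐ_j with a fixed. Since ℐ_j is locally finite, compactness gives homomorphisms h_j: W → ℐ_j that fix a.

Call d ∈ W a *counter element* if it has an incoming s-edge or an outgoing r-edge. Then h_j(d) = u_{p_j} for some p₁ and p₂. We call pos(d) = (p₁,p₂) the *position* of d, and p₁ + p₂ its *weight*. Counter elements have no incoming r-edges, and those with an incoming s-edge have position (0,0).

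A *trace* is a sequence v_i, …, v_{i′} in which each v_l satisfies N_{γ_l} and consecutive elements have a common r-successor.

**Claim 1.** Along a trace of counter elements in W, the offset pos(v_l) − n_l is constant. Its j-th component is zero if n_l^j = 0 for some l in the trace.

Indeed, the j-th component of pos(v_l) has the same κ-value as n_l^j. So each component of the offset is divisible by 3, and it changes by at most 2 in a step. The second statement holds because only 0 has the κ-value z.

*Surgery.* The *sort* of a counter element d consists of the role leading to d from its parent, and of the types of d and of its parent. Here types refer to the subconcepts of T and the concept names of Σ. There are finitely many sorts. Hence there is an N ≥ 1 such that every counter element d of weight at least N has the same sort as some counter element d* with pos(d*) ≠ pos(d).

Let Φ be the set of topmost counter elements of weight at least N. For each d ∈ Φ, replace the subtree at d by a copy of the subtree of 𝒱 at d*, and continue to call its root d. Since the sorts agree, all elements keep their types and their numbers of neighbours for each role. So the result 𝒱′ is a model of T and 𝒜₀.

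The *upper part* consists of the elements that are not proper descendants of an element of Φ. Its Σ-reduct is the same in 𝒱 and in 𝒱′.

Counter elements in the upper part have weight at most N+1. This is clear outside Φ. An element d ∈ Φ has positive weight, so it has no incoming s-edge. Its parent is therefore a common r-successor of d and of its grandparent, and the grandparent has weight less than N.

Choose t₀ such that n_t¹ + n_t² ≥ N+2 for all t ≥ t₀. Choose t₁ such that each counter is zero at some time in [t₀,t₁]. A match of C_{t₁} in 𝒱′ gives a trace v₀, …, v_{t₁}, where v₀ is an s-successor of a. Elements of Φ have no incoming r-edges. So each step of the trace lies entirely in the upper part, or entirely in one copied subtree, root included.

**Claim 2.** If v_l is in the upper part, then pos(v_l) = n_l.

This holds for l = 0. By Claim 1, it is preserved by steps in the upper part. An excursion into the subtree at d ∈ Φ starts and ends at d, so it corresponds to a trace in W from d* to d*. By Claim 1, the counter values at its two ends coincide. This proves Claim 2.

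By Claim 2 and the choice of t₀, none of v_{t₀}, …, v_{t₁} is in the upper part. So they all lie below one d ∈ Φ. Let l be the last time with v_l = d. Then l < t₀, and v_l, …, v_{t₁} corresponds to a trace in W that starts at d*.

By Claim 2, the offset of this trace is pos(d*) − pos(d), which is not zero. But each counter is zero at some time in the trace, so the offset is zero by Claim 1. Hence 𝒱′ ⊭ C_{t₁}(a), a contradiction. ∎

## 8 Discussion

For lower TBoxes that are positive or of depth one, the Datalog^≠/coNP dichotomy extends from single TBoxes to pairs, and unraveling is an optimal way to approximate. Other features of the theory do not carry over. CQs and UCQs can differ in complexity, tractability is undecidable at depth one, and a tractable pair need not have a tractable TBox between its members. We close with three questions.

(1) Section 7 relies on inverse roles. Is materializability decidable for ALC or ALCF pairs of depth one?

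(2) The pair (L₂,U₂) of Theorem 6.1 uses concept names that are unsatisfiable w.r.t. U₂. Does a dichotomy for CQs hold at depth one if all concept names are satisfiable w.r.t. U? Theorem 5.3 gives one only when L and U have the same satisfiable ELI-concepts.

(3) The hard query of Theorem 3.4 grows very quickly with the number of disjuncts. How large must it be for the pairs of Example 2.2(2)?
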